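\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\def\cF{{\mathcal F}}
\def\cJ{{\mathcal J}}
\def\cS{{\mathcal S}}
\def\cI{{\mathcal I}}
\def\cU{{\mathcal U}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}
\def\bR{{\mathbb R}}
\def\eps{\varepsilon}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Cov{{\mathrm{Cov}}}
\def\Lb{\widehat L_{\mathrm b}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{On a Stein effect for linear functionals in the change-point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\parbox{0.85\textwidth}{\small
A real functional of a step signal $f$ is estimated under quadratic loss from $n$ Gaussian observations with known noise level $\eps$. The change-points and $d$ levels are unknown. We ask whether the Bayesian estimate with a flat prior on the levels can be improved. For $d\le2$, which covers a single change-point, it is admissible for every Lipschitz functional. For functions of the change-points alone it is admissible for every $d$. For $d\ge3$ and $n\ge d+2$ it is inadmissible for the first moment of the signal, and for all linear functionals outside an algebraic hypersurface. The risk can then be lowered by $c\eps^4/(\eps^2+|f|^2)$ at every signal, and on average this order is optimal. The existence proof is not constructive.}
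\end{center}

\section{Introduction}

Suppose that we observe the Gaussian sequence
$$
X_i=f_i+\eps\xi_i,\qquad i=1,\dots,n,
$$
with independent standard normal $\xi_i$ and known $\eps>0$. The signal has $d<n$ unknown real levels: $f_i=\theta_j$ for $\tau_{j-1}<i\le\tau_j$, where $0=\tau_0<\tau_1<\dots<\tau_d\le n$, and $f_i=0$ for $i>\tau_d$. In \emph{model A} all of $\tau_1,\dots,\tau_d$ are unknown. In \emph{model B} we fix $\tau_d=n$, so that there are $d-1$ unknown change-points. An estimate $\widetilde L$ of a real functional $L$ has the risk
$$
R(\widetilde L)=\E_{\theta,\tau}(\widetilde L-L)^2 .
$$
It is admissible if no estimate has a risk that is nowhere larger and somewhere smaller. We want to find out how far the generalized Bayesian estimate $\Lb$ with a flat prior on the levels can be improved when $n$ and $\eps$ are fixed.

Bayesian estimation of a mean subject to changes goes back to Chernoff and Zacks \cite{CZ}. For the change-point itself, Ibragimov and Hasminskii \cite{IH} and Rubin and Song \cite{RS} showed that the Bayesian estimate is asymptotically better than the maximum likelihood estimate. Enikeeva \cite{En} turned to smooth functionals and found that in white noise the two risks have the same leading term. She also derived $\Lb$ in model A with $d=1$ and, on the basis of simulations for $L=\theta\tau$, recommended it for non-asymptotic use. Its non-asymptotic risk properties were left open.

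The question is related to Stein's phenomenon. The flat prior gives an inadmissible estimate of a whole normal mean \emph{vector} from dimension three on \cite{JS}, and Brown \cite{Br71} explained this by the transience of a diffusion. For a \emph{single} linear functional there is no such effect in a Gaussian linear model: if the change-points are known, the least squares estimate is admissible for every $d$ \cite{Bl,Co}. The closest inadmissibility results for a scalar parameter known to us are those of Berger \cite{Be} and Brown \cite{Br90}. The first concerns one coordinate of a location vector and needs a non-Gaussian moment structure. The second concerns the intercept in a regression with random design. Eaton \cite{Ea} gave a general sufficient condition for admissibility, and we use his method for the lower bounds.

We show that $\Lb$ cannot be improved at all if $d\le2$ and $L$ is Lipschitz, or if $L$ depends only on the change-points. Our main result is that the restriction on $d$ in the first statement is sharp. If $d\ge3$ and $n\ge d+2$, then for $L=\sum_i i f_i$, and for almost every other linear functional, there is an estimate with
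$$
R(\widetilde L)\le R(\Lb)-\frac{c\,\eps^4}{\eps^2+|f|^2}\qquad\text{for all signals } f .
$$
Here $|\cdot|$ is the Euclidean norm and $c>0$ does not depend on $\eps$ or $f$. Thus two unknown change-points in model B produce a Stein effect for one linear functional, although the noise is Gaussian and the design is fixed. We have not found this phenomenon in the literature.

The reason is geometric. For fixed change-points only one direction in the space of levels matters for $L$. Moving in this direction we reach a signal in which a jump vanishes. The idle change-point can then be placed elsewhere, and the relevant direction changes. Such moves generate a non-commutative group of linear maps, which is rich enough to yield a Hardy inequality.

Section 2 fixes the notation and contains the lower bounds. In Section 3 we study priors whose Bayesian estimates are close to $\Lb$. The main theorem is proved in Section 4, and Section 5 collects the conclusions.

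\section{Lower bounds in the sequence model}

Let $a_k=(1,\dots,1,0,\dots,0)\in\bR^n$ have $k$ ones. Every $x\in\bR^n$ can be written as $\sum_k x^{(k)}a_k$, where $x^{(k)}=x_k-x_{k+1}$ and $x_{n+1}=0$. For $J\subset\{1,\dots,n\}$ let $V_J$ be the span of $\{a_k:k\in J\}$, and let $P_J$ and $Q_J$ be the orthogonal projections on $V_J$ and $V_J^\perp$. Put $S_0=\emptyset$ in model A and $S_0=\{n\}$ in model B, and define
$$
\cJ=\{J\supset S_0:\ |J|\le d\},\qquad \cS=\{S\in\cJ:\ |S|=d\},\qquad \cF=\bigcup_{S\in\cS}V_S .
$$
The parameter is a pair $(S,f)$ with $S=\{\tau_1,\dots,\tau_d\}\in\cS$ and $f\in V_S$. Adjacent levels are allowed to coincide.

On each $V_S$ the prior $\pi$ is a fixed positive multiple of Lebesgue measure, and $\Lb$ is the posterior mean of $L$. This includes the flat prior on the levels combined with the uniform, or any other positive, distribution on $\cS$. For $d=1$ in model A we recover the estimate of \cite[Section 4.2]{En}. The \emph{gain} of an estimate $\widetilde L$ is the function $\Gamma=R(\Lb)-R(\widetilde L)$.

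The positive constants $c,C$ may depend on $n$, $d$, $\pi$ and the functional, and may change from line to line. Dividing the observations by $\eps$ reduces every statement to $\eps=1$, which is assumed in all proofs. The marginal density of $X$ is then
$$
m=\sum_{S\in\cS}m_S,\qquad m_S(x)=c_S\exp(-|Q_Sx|^2/2),\quad c_S>0 .
$$
Given $X=x$, the set $S$ has probability $m_S(x)/m(x)$. Given also $S$, the signal is distributed as $P_S(x+\xi)$. We write $\E_x$ and $\Cov_x$ for posterior moments.

\medskip\noindent{\bf Condition L}. The functional is measurable and $|L(S,f)-L(S',f')|\le C(1+|f-f'|)$.

\medskip
This holds for Lipschitz functionals of $f$ and for all functions of $S$. It implies $|\Lb(x)|\le C(1+|x|)$, so that $R(\Lb)$ is locally bounded.

We follow Blyth \cite{Bl} and Eaton \cite{Ea}. Let $h\ge0$ be a bounded Borel function of $f$ with bounded support, equal to 1 near the origin. The Bayesian estimate for the finite prior $h^2\pi$ differs from $\Lb$ by $\Cov_x(L,h^2)/\E_xh^2$. Hence the gain of any estimate satisfies
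\begin{equation}\label{blyth}
\int\Gamma h^2\,d\pi\le\int\frac{\Cov_x(L,h^2)^2}{\E_xh^2}\,m(x)\,dx .
\end{equation}
If primes denote an independent copy, then $2\Cov(L,h^2)=\E(L-L')(h-h')(h+h')$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eaton}
\Cov(L,h^2)^2\le\E h^2\cdot\E(L-L')^2(h-h')^2 .
\end{equation}

To prove admissibility it is enough to show that $\Gamma\ge0$ implies $\int\Gamma\,d\pi=0$. Indeed, if $\widetilde L$ has gain $\Gamma\ge0$, then $(\widetilde L+\Lb)/2$ has gain $\Gamma/2+\E(\widetilde L-\Lb)^2/4$. The implication, applied to this estimate, forces $\widetilde L=\Lb$ almost everywhere.

\begin{theorem}\label{th1}
\begin{enumerate}[(a)]
\item If $d\le2$ and Condition L holds, then $\Lb$ is admissible for every $\eps>0$.
\item Let $d$ be arbitrary and $L$ be linear in $f$. Every estimate with $\Gamma\ge0$ satisfies
$$
\frac1{\pi\{|f|\le r\}}\int_{|f|\le r}\Gamma\,d\pi\le\frac{C\eps^4}{r^2},\qquad r\ge\eps .
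$$
\end{enumerate}
\end{theorem}

\begin{proof}
For $r\ge1$ put
$$
h_r(x)=\min\{1,(2-|x|/r)_+\},\qquad \omega_r(x)=r^{-1}(1+|x|/r)^{-d-1}.
$$
Let $(h,\omega)$ be a finite convex combination of the pairs $(h_r,\omega_r)$. The local Lipschitz constant of $h$ is at most $C\omega$, and $\omega(x)\le(1+|x-y|)^{d+1}\omega(y)$. Therefore, for every $x$,
$$
|h(f)-h(f')|\le C\omega(x)(1+|f-x|+|f'-x|)^{d+2}.
$$
By (\ref{blyth}), (\ref{eaton}) and Condition L,
\begin{align*}
\int\Gamma h^2d\pi&\le C\int\omega^2(x)\,\E_x(1+|f-x|)^{2d+6}\,m(x)\,dx\\
&=C\int\E\bigl[\omega^2(f+\xi)(1+|\xi|)^{2d+6}\bigr]d\pi\le C\int\omega^2d\pi .
\end{align*}
Moreover, $\int\omega_r\omega_s\,d\pi\le s^{-1}\int\omega_r\,d\pi\le Cr^{d-1}/s$. The choice $h=h_r$ proves (b), since $\pi\{|f|\le r\}$ is proportional to $r^d$.

For (a) take the average of $h_{2^j}$ over $N<j\le2N$. It equals 1 for $|f|\le2^N$, and
$$
\int\omega^2d\pi\le CN^{-2}\sum_{i,j}2^{-|i-j|}\le C/N .
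$$
Letting $N\to\infty$ we see that $\Gamma\ge0$ implies $\int\Gamma\,d\pi=0$.
\end{proof}

\begin{theorem}\label{th2}
If $L$ depends only on the change-points, then $\Lb$ is admissible for every $d$ and $\eps>0$.
\end{theorem}

\begin{proof}
Fix $C_0\ge1$ such that $|Q_{J\cap J'}x|\le C_0(|Q_Jx|+|Q_{J'}x|)$ for all $J,J'$ and $x$. We first construct the indicator $\chi$ of a bounded Borel set containing the unit ball, and $\delta>0$, such that for all $J\in\cJ$
\begin{equation}\label{tube}
\chi(x)=\chi(P_Jx)\quad\text{whenever } |Q_Jx|<\delta .
\end{equation}
Start with the unit ball and $\delta=1$, and treat the sets $J$ in order of non-decreasing size. At the step $J$ put $\delta'=\delta/(2C_0)$ and replace $\chi(x)$ by $\chi(P_Jx)$ on $\{|Q_Jx|<\delta'\}$. This gives (\ref{tube}) for $J$ with the radius $\delta'$.

The step changes nothing on $\{|Q_{J'}x|<\delta'\}$ if $J'$ was treated earlier. Indeed, if $x$ lies in both tubes, then $x$ and $P_Jx$ are at distance less than $\delta$ from $V_{J\cap J'}$. The set $J\cap J'$ was treated earlier, so $\chi(P_Jx)=\chi(P_{J\cap J'}x)=\chi(x)$. Thus we can continue with $\delta'$ in place of $\delta$. The set remains bounded and still contains the unit ball.

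Now take $h=\chi(\cdot/r)$ and $H_S(x)=\E\chi(P_S(x+\xi)/r)$. Since $\Cov_x(L,h^2)=\Cov_x(L,H_S)$, we can apply (\ref{eaton}) to $\sqrt{H_S}$ in place of $h$. This gives
$$
\int\Gamma h^2d\pi\le C\sum_{S,S'}\int\min(m_S,m_{S'})\,|H_S-H_{S'}|\,dx .
$$
Let $\gamma=\delta/(4C_0)$. If $|Q_Sx|$ or $|Q_{S'}x|$ exceeds $\gamma r$, the first factor is at most $Ce^{-cr^2}$. Otherwise (\ref{tube}) with $J=S\cap S'$ shows that the variables averaged in $H_S$ and $H_{S'}$ coincide for $|\xi|\le\gamma r$, so the second factor is at most $Ce^{-cr^2}$.

If $\chi$ is supported by $\{|x|\le b\}$, the integral over $|x|\le(b+1)r$ is therefore at most $Cr^ne^{-cr^2}$. The integrand is also bounded by the marginal density of $h\pi$, so the remaining integral is at most $Cr^d\,\P\{|\xi|>r\}$. Both bounds vanish as $r\to\infty$.
\end{proof}

\section{Limiting ratio of marginal densities}

In this and the next section $d\ge3$, $n\ge d+2$ and $L=\langle g,f\rangle$. Put $v_J=P_Jg$. This vector is obtained by averaging $g$ over the segments that end at the points of $J$, and it vanishes after the last of them. We assume throughout this section that $v_J$ has all the jumps it can have.

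\medskip\noindent{\bf Condition G}. $v_J^{(k)}\ne0$ for all $J\in\cJ$ and $k\in J\setminus S_0$.

\medskip
Let $\varphi$ be the standard normal density in $\bR^n$, let $B(y)$ be the closed unit ball centered at $y$, and let $\partial_z$ denote the derivative along $z$. For a non-negative measure $\mu$ write $p_\mu(x)=\int\varphi(x-f)\,\mu(df)$. Note that $\mu(B(x))\le Cp_\mu(x)$.

A finitely supported prior $\mu\ne0$ on $\cF$ has the Bayesian estimate $\widehat L_\mu=\langle g,x\rangle+\partial_g\log p_\mu$. The same formula with $m$ gives $\Lb$. With $u=p_\mu/m$ and $q=(\partial_gu)^2/u$ we obtain, as in \cite{Br71},
\begin{equation}\label{energy}
\cE:=\int\bigl(R(\Lb)-R(\widehat L_\mu)\bigr)d\mu=\int(\Lb-\widehat L_\mu)^2p_\mu\,dx=\int q\,m\,dx .
\end{equation}
We need a lower bound for $\cE$. The difficulty is that (\ref{energy}) contains one directional derivative, and not the whole gradient as in the vector problem. We use a device familiar from elliptic equations: first classify the solutions of the limiting equation $\partial_gu=0$, and then derive inequalities by compactness.

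For $J\in\cJ$ put $\cF_J=\bigcup_{S\supset J}V_S$ and $m_J=\sum_{S\supset J}m_S$, where $S$ always ranges over $\cS$. Let $\cU_J$ be the class of functions $u=p_\mu/m_J$ such that $\mu$ is carried by $\cF_J$ and $p_\mu(x)\le\beta e^{\beta|x|}$ for some $\beta>0$. Such a function is real analytic, and it is either positive or identically zero. Splitting $\mu$ into measures $\mu_S$ carried by $V_S$, we get
\begin{equation}\label{mix}
u=\sum_{S\supset J}\frac{m_S}{m_J}\,u_S,\qquad u_S(x)=\frac{p_{\mu_S}(P_Sx)}{c_S}\le C\beta e^{\beta|x|}.
\end{equation}

\begin{lemma}\label{comp}
Let $u_i=p_{\mu_i}/m_J\in\cU_J$ and $y_i\in V_S$, where $S\supset J$. Assume that $p_{\mu_i}(y_i+x)\le\beta e^{\beta|x|}$ for all $i$ and $x$. Pass to a subsequence along which each $y_i^{(k)}$ converges in $[-\infty,\infty]$, and put
$$
K=J\cup\{k:\ |y_i^{(k)}|\to\infty\},\qquad \bar y_i=\sum_{k\in K}y_i^{(k)}a_k,\qquad b=\lim(y_i-\bar y_i).
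$$
Then $K\subset S$, and along a further subsequence $u_i(\bar y_i+\cdot)$ converges to some $u\in\cU_K$, locally uniformly and together with the first derivatives.
\end{lemma}

\begin{proof}
The translates of $\mu_i$ by $-\bar y_i$ give mass $O(e^{\beta|x|})$ to $B(x)$, uniformly in $i$. Hence a subsequence converges vaguely to a measure $\mu$, and the Gaussian mixtures and their gradients converge locally uniformly. The exponential bound passes to the limit.

If $S'\supset K$, then $V_{S'}-\bar y_i=V_{S'}$. If $S'\supset J$ but $S'\not\supset K$, then $V_{S'}-\bar y_i$ leaves every compact set. So $\mu$ is carried by $\cF_K$, and $m_J(\bar y_i+\cdot)\to m_K$ locally uniformly together with the gradient.
\end{proof}

\begin{lemma}\label{liou}
If $u\in\cU_J$ and $\partial_gu=0$, then $u$ is invariant under translations by $V_J^\perp$ and by $\bR v_J$.
\end{lemma}

\begin{proof}
Consider the linear space $Z=\{z:\partial_zu\equiv0\}$, which contains $g$. It suffices to show that $V_J^\perp\subset Z$. For $|J|=d$ this follows from (\ref{mix}). We use downward induction on $|J|$, so let $|J|<d$.

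Choose $S_*\supset J$ maximizing $|v_S|$, and write $v_*=v_{S_*}$. By Condition G the vectors $v_S$ are distinct, so $\langle v_*,v_*-v_S\rangle>0$ for the other $S\supset J$. Hence the open set
$$
O=\{x:\ \langle x,v_*-v_S\rangle>\beta|g|\ \text{ for all } S\supset J,\ S\ne S_*\}
$$
is not empty. For fixed $x\in O$ and $t\to+\infty$ we have
$$
\frac{m_S}{m_{S_*}}(x+tg)=\frac{c_S}{c_{S_*}}\exp\frac{|P_Sx+tv_S|^2-|P_{S_*}x+tv_*|^2}2=O\bigl(e^{-t\langle x,v_*-v_S\rangle}\bigr).
$$
Since $u(x)=u(x+tg)$, formula (\ref{mix}) gives $u(x)=\lim_{t\to+\infty}u_{S_*}(x+tg)$. Thus on $O$ the function $u$ depends only on $P_{S_*}x$. By analyticity $V_{S_*}^\perp\subset Z$, and consequently $v_*\in Z$.

By Condition G we have $v_*\notin V_J$, so $\dim(Z+V_J)\ge n-d+|J|+1$. For \emph{every} $S\supset J$ the space $(Z+V_J)\cap V_S$ therefore has dimension greater than $|J|$. As $V_J\subset V_S$, there is $z\in Z\cap V_S$ with $z\notin V_J$.

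Apply Lemma \ref{comp} to $u_i=u$ and $y_i=iz$. Its assumption holds by (\ref{mix}), because $p_\mu(iz+x)=u(x)m_J(iz+x)\le Cu(x)$. Here $\bar y_i=y_i$ and $u(y_i+\cdot)=u$, so $u\in\cU_K$ with $J\subsetneq K\subset S$. The induction hypothesis gives $V_S^\perp\subset V_K^\perp\subset Z$. Finally, the spaces $V_S^\perp$ with $S\supset J$ span $V_J^\perp$, since $n>d$.
\end{proof}

From now on $\mu\ne0$ is a finitely supported measure on $\cF$, and the constants do not depend on $\mu$. With $u$ and $q$ as in (\ref{energy}), define
$$
U(y)=\int_{B(y)}u\,dx,\qquad W(y)=\int_{B(y)}q\,dx,\qquad M(y)=\int e^{-|y-f|}\mu(df).
$$
We have $m\le C$ everywhere and $m\ge c$ within distance 1 of $\cF$. Also,
\begin{equation}\label{elem}
p_\mu(y+x)\le Ce^{|x|}M(y),\qquad |\partial_gU(y)|\le\int_{B(y)}|\partial_gu|\,dx\le\sqrt{U(y)W(y)} .
\end{equation}

\begin{remark}\label{blow}
Suppose that measures $\mu_i$ and points $y_i\in V_S$ satisfy $M_i(y_i)\le C$ and $W_i(y_i)\to0$. By (\ref{elem}), Lemma \ref{comp} applies with $J=S_0$, and the limit $u\in\cU_K$ has $\partial_gu=0$ on $B(b)$, hence everywhere. By Lemma \ref{liou}, $u$ is invariant under $\bR v_K$ and under $V_K^\perp\supset V_S^\perp$.
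\end{remark}

The next lemma controls $U$ along $v_S$, including the places where jumps vanish.

\begin{lemma}\label{trans}
For every $\eta>0$ there is $C_\eta$ such that for all $S\in\cS$ and $y\in V_S$
$$
|\partial_{v_S}U(y)|\le\sqrt{U(y)W(y)}+C_\eta W(y)+\eta\sum_{k\in S\setminus S_0}e^{-|y^{(k)}|}M(y-y^{(k)}a_k).
$$
\end{lemma}

\begin{proof}
Put $z=Q_Sg=g-v_S$ and $D=\min_{k\in S\setminus S_0}|y^{(k)}|$. For the minimizing $k$ we have $M(y)\le e^{\sqrt nD}M(y-y^{(k)}a_k)$. In view of (\ref{elem}), it suffices to prove
\begin{equation}\label{normal}
|\partial_zU(y)|\le\eta e^{-(1+\sqrt n)D}M(y)+C_\eta W(y).
\end{equation}

Every $V_{S'}$ with $S'\ne S$ is at distance at least $D/\sqrt2$ from $y$. Let $\mu'$ be the restriction of $\mu$ to $V_S$. On $B(y)$ the functions $m-m_S$, $p_\mu-p_{\mu'}$ and $p_{\mu'}$ are bounded, together with their gradients, by $Ce^{-cD^2}$, $Ce^{-cD^2}M(y)$ and $CM(y)$, respectively. On this ball we also have $m_S\ge c$ and $|\nabla m_S|\le C$. Since $\partial_z(p_{\mu'}/m_S)=0$, it follows that $|\partial_zU(y)|\le Ce^{-cD^2}M(y)$. This proves (\ref{normal}) for $D\ge D_0(\eta)$.

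For $D<D_0$ it is enough to show that $|\partial_zU|\le\eta'M+C_\eta W$ on $V_S$, where $\eta'=\eta e^{-(1+\sqrt n)D_0}$. Suppose that no constant $C_\eta$ works. All terms are homogeneous of degree one in $\mu$, so there are $\mu_i$ and $y_i\in V_S$ with
$$
M_i(y_i)=1,\qquad |\partial_zU_i(y_i)|>\eta'+iW_i(y_i).
$$
The left side of the inequality is bounded by the previous paragraph, so $W_i(y_i)\to0$. By Remark \ref{blow}, $\partial_zU_i(y_i)\to0$ along a subsequence. This is a contradiction.
\end{proof}

Let $\cI=\{I\in\cJ:|I|=d-1\}$. The spaces $V_I$, $I\in\cI$, consist of the signals with an idle change-point. Put
$$
\|F\|_I=\int_{V_I}\frac{|F(y)|}{1+|y|}\,dy .
$$
The following Harnack-type inequality will allow us to absorb the last term in Lemma \ref{trans}.

\begin{lemma}\label{harn}
For every $I\in\cI$ we have $\|M\|_I\le C(\|U\|_I+\cE)$.
\end{lemma}

\begin{proof}
By Condition G we can choose $\gamma_k>0$, $k\notin I$, so that none of the finitely many sums
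\begin{equation}\label{slopes}
\sum_{k\in K\setminus I}\pm\gamma_kv_K^{(k)},\qquad K\in\cJ,\ K\not\subset I,
\end{equation}
vanishes. Scale the $\gamma_k$ so that $\Psi(x)=\sum_{k\notin I}\gamma_k|x^{(k)}|$ is $\frac14$-Lipschitz. Then take $0<\alpha\le\frac14$ such that each sum (\ref{slopes}) exceeds $2\alpha|v_K|$ in absolute value. For $y\in V_I$ put
\begin{gather*}
\Phi(x)=\Psi(x)+\alpha|x-y|,\qquad N=\max_{f\in\cF}e^{-\Phi(f)}u(f),\\
\Xi=\int_{V_I}e^{-\alpha|w-y|}U(w)\,dw+\int_{\bR^n}e^{-\alpha|x-y|}q(x)m(x)\,dx .
\end{gather*}
The maximum exists because $u$ tends to zero at infinity on $\cF$.

The function $\Phi$ is $\frac12$-Lipschitz, so $\mu(B(f))\le Cu(f)\le CNe^{\Phi(x)+|x-f|/2}$ for $f\in\cF$. Summing over a maximal 1-separated subset of $\cF$ gives
\begin{equation}\label{MN}
M(x)\le CNe^{\Phi(x)},\qquad x\in\bR^n .
\end{equation}
We claim that $N\le C\Xi$ uniformly in $\mu$ and $y$. Since $\Phi(y)=0$, this yields $M(y)\le C\Xi$. Dividing by $1+|y|$ and integrating over $V_I$ then proves the lemma.

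Suppose that $\Xi_i/N_i\to0$ for some $\mu_i$ and $y_i$. Let $f_i$ be a point where the maximum $N_i$ is attained, and normalize $\mu_i$ by $u_i(f_i)=1$. We may assume that all $f_i$ lie in one $V_S$. Now $N_i=e^{-\Phi_i(f_i)}$, so $M_i(f_i)\le C$ by (\ref{MN}), and
\begin{equation}\label{small}
e^{\alpha|f_i-y_i|}\,\Xi_i\le\Xi_i/N_i\to0 .
\end{equation}
In particular $W_i(f_i)\to0$. Apply Remark \ref{blow} at the points $f_i$. We obtain a set $K$, points $\bar f_i\in V_K$ with $f_i-\bar f_i\to b$, and a limit $u$ of $u_i(\bar f_i+\cdot)$. As $u(b)=1$, the limit is positive everywhere.

If $K\subset I$, then $\bar f_i\in V_I$, and the integral of $U_i$ over $V_I\cap B(\bar f_i)$ has a positive limit. This contradicts (\ref{small}).

If $K\not\subset I$, the coordinates $\bar f_i^{(k)}$, $k\in K\setminus I$, tend to infinity with fixed signs. By the choice of $\alpha$, for one of the vectors $v=\pm v_K$, every fixed $t>0$ and all large $i$,
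$$
\Phi_i(\bar f_i+tv)\le\Phi_i(\bar f_i)-\alpha|v|t .
$$
The point $\bar f_i+tv$ belongs to $\cF$, where $u_i\le e^{\Phi_i-\Phi_i(f_i)}$. Passing to the limit and using the invariance of $u$ along $v_K$, we get
$$
u(0)=u(tv)\le e^{|b|/2-\alpha|v|t}\qquad\text{for all } t>0 .
$$
Hence $u(0)=0$, which is again a contradiction.
\end{proof}

\section{Improvement of the Bayesian estimate}

\subsection{Moving an idle change-point}

Assume Condition G, and let $I,I'\in\cI$ be such that $S=I\cup I'\in\cS$. Then $V_I$ and $V_{I'}$ are hyperplanes in $V_S$, and neither contains $v_S$. Projection along $v_S$ defines an isomorphism $V_I\to V_{I'}$, which we call an \emph{exchange}. It fixes $V_{I\cap I'}$ pointwise, and its inverse is also an exchange.

Put $\nu=n-d+3\ge5$, $I_0=\{\nu,\dots,n\}$ and $I_k=I_0\cup\{k\}$ for $k=1,\dots,4$. Let $T_{kl}:V_{I_k}\to V_{I_l}$ be the exchanges, and consider the two cycles
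$$
A_r=T_{r1}T_{2r}T_{12},\qquad r=3,4 .
$$
Write the points of $V_{I_1}$ as $z+sa_1$ with $z\in V_{I_0}$. In these coordinates
$$
A_r(z,s)=(z+s\kappa_r,\lambda_rs)
$$
for some $\kappa_r\in V_{I_0}$ and $\lambda_r\ne0$.

\medskip\noindent{\bf Condition G$'$}. $|\lambda_3|\ne1$ and $A_3A_4\ne A_4A_3$.

\begin{lemma}\label{example}
In both models Conditions G and G$\,'$ hold for $g=(1,2,\dots,n)$, and for all $g$ outside the zero set of a non-zero polynomial.
\end{lemma}

\begin{proof}
Let $g_i=i$. The means of $g$ over consecutive segments are positive and strictly increasing, which gives Condition G.

For $k<l\le4$ the vector $v=v_{I_k\cup I_l}$ has $v^{(k)}=-l/2$ and $v^{(l)}=-(\nu-k)/2$. Put $\zeta(x)=\sum_{i\le\nu}x_i/(\nu(\nu+1))$, so that $\zeta(v)=1/2$. Associate with $y\in V_{I_k}$ the pair $(\zeta,s)=(\zeta(y),y^{(k)})$. Since $T_{kl}y=y+(2s/l)v$, the exchange acts on these pairs by
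$$
T_{kl}:\ (\zeta,s)\mapsto\Bigl(\zeta+\frac sl,\ -\frac{\nu-k}l\,s\Bigr).
$$
Composing, with $T_{r1}=T_{1r}^{-1}$, we find
$$
A_r:\ (\zeta,s)\mapsto\Bigl(\zeta+\frac{r-1}{2r}\,s,\ -\frac{\nu-2}2\,s\Bigr).
$$
Thus $\lambda_3=\lambda_4\le-3/2$. The coefficients $1/3$ and $3/8$ in the first component differ, so the two maps do not commute.

For general $g$ the $v_J^{(k)}$ are linear forms in $g$, while $\lambda_3^2-1$ and the entries of $A_3A_4-A_4A_3$ are rational functions of $g$. The two conditions thus follow from the non-vanishing of finitely many rational functions, and the example shows that these can be chosen not identically zero.
\end{proof}

Define
$$
\cH_1=\sum_{I\in\cI}\|U\|_I,\qquad
\cH_2=\sum_{S\in\cS}\int_{V_S}\frac{U(y)\,dy}{(1+|y|)^2},\qquad
\cD=\sum_{S\in\cS}\int_{V_S}\frac{|\partial_{v_S}U(y)|}{1+|y|}\,dy .
$$
These integrals are finite, because $U$ and $\nabla U$ have Gaussian decay on $\cF$. The following Hardy inequality uses only one derivative on each $d$-dimensional space $V_S$.

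\begin{lemma}\label{hardy}
Under Conditions G and G$\,'$ we have $\cH_1+\cH_2\le C\cD$.
\end{lemma}

\begin{proof}
For $I\in\cI$ and $S\supset I$ we have $V_S=V_I\oplus\bR v_S$, and $|y+tv_S|$ is comparable to $|y|+|t|$ for $y\in V_I$. An exchange $T$ moves $y$ along $v_S$ by at most $C|y|$. Integrating $\partial_{v_S}U$ over this segment and then over $y$ gives
\begin{equation}\label{move}
\|U-U\circ T\|_I\le C_T\,\cD .
\end{equation}
By the triangle inequality and linear changes of variables, (\ref{move}) holds for every composition $T$ of exchanges. Any two sets in $\cI$ are connected by exchanges, so
$$
\cH_1\le C(\|U\|_{I_1}+\cD).
$$
Next, a smooth function $F\ge0$ on the line satisfies, for $b>0$,
$$
\int\frac{F(t)\,dt}{(b+|t|)^2}\le\frac{2F(0)}b+\int\frac{|F'(t)|}{b+|t|}\,dt .
$$
Taking $F(t)=U(y+tv_S)$ and $b=1+|y|$ and integrating over $y\in V_I$, we get $\cH_2\le C(\cH_1+\cD)$. It remains to prove that $\|U\|_{I_1}\le C\cD$.

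The commutator $A_0=A_3A_4A_3^{-1}A_4^{-1}$ is a shear $(z,s)\mapsto(z+s\kappa,s)$ with $\kappa\ne0$. Replace the coordinate $z$ by $z-s\kappa_3/(\lambda_3-1)$, and rescale $s$ so that $|\kappa|=1$. Then $A_0$ keeps its form, and one of the maps $A=A_3^{\pm2}$ becomes $(z,s)\mapsto(z,\lambda s)$ with $\lambda>1$.

For $i=1,\dots,8$ put $z_i=\lambda^{-i}\kappa$, and let $\delta=\min_{i\ne i'}|z_i-z_{i'}|$. Fix an integer $j$ such that $\Lambda=\lambda^j\ge4(1+4/\delta)$. The maps $T_i=A^iA_0A^{j-i}$ are compositions of exchanges. They have determinant $\Lambda$, and $T_i^{-1}(z,s)=(z-sz_i,s/\Lambda)$. With $\rho(z,s)=(1+|z|+|s|)^{-1}$ we therefore have
$$
\int\rho\cdot(U\circ T_i)\,dz\,ds=\int\rho_iU\,dz\,ds,\qquad \rho_i(z,s)=\frac1{\Lambda(1+|z-sz_i|)+|s|}.
$$
Since $|z_i|\le1$,
$$
\frac{\rho_i}\rho\le\frac{1+|z-sz_i|+2|s|}{\Lambda(1+|z-sz_i|)+|s|}\le2 .
$$
For given $(z,s)$, all indices $i$ but at most one satisfy $|z-sz_i|\ge\delta|s|/2$. For these indices $\rho_i/\rho\le(1+4/\delta)/\Lambda\le1/4$. Hence $\frac18\sum_i\rho_i\le\rho/2$.

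The weight $\rho$ is comparable to $(1+|y|)^{-1}$, so (\ref{move}) yields
$$
\int\rho U\le\frac18\sum_{i=1}^8\int\rho\cdot(U\circ T_i)+C\cD\le\frac12\int\rho U+C\cD .
$$
Thus $\|U\|_{I_1}\le C\cD$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{th3}
Consider model A or B with $d\ge3$ and $n\ge d+2$. Let $L=\langle g,f\rangle$, where $g$ satisfies Conditions G and G$\,'$. There is $c>0$, depending only on the model, $g$ and $\pi$, such that for every $\eps>0$ some estimate $\widetilde L$ satisfies
$$
R(\widetilde L)\le R(\Lb)-\frac{c\,\eps^4}{\eps^2+|f|^2}\qquad\text{for all } f\in\cF .
$$
In particular, this holds for $L=\sum_i if_i$ and for all $g$ outside an algebraic hypersurface.
\end{theorem}

\begin{proof}
Let $\mu$ be finitely supported. Since $m\ge c$ within distance 1 of $\cF$, we have $\int_{V_S}W\,dy\le C\cE$. Divide the inequality of Lemma \ref{trans} by $1+|y|$, integrate over $V_S$ and sum over $S$. In the last term use the coordinates $y=w+ta_k$ with $w\in V_{S\setminus\{k\}}$. The Cauchy--Schwarz inequality and Lemma \ref{harn} give
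$$
\cD\le C\sqrt{\cH_2\cE}+CC_\eta\cE+C\eta\sum_{I\in\cI}\|M\|_I\le C\sqrt{\cH_2\cE}+C'_\eta\cE+C\eta\cH_1 ,
$$
where $C$ does not depend on $\eta$. Combining this with Lemma \ref{hardy} and taking $\eta$ small, we obtain $\cH_1+\cH_2\le C\cE$.

The function $U$ is linear in $\mu$, and a unit atom at $f\in V_S$ contributes at least $c$ to $U$ on $V_S\cap B(f)$. Hence $\cH_2\ge c\int(1+|f|^2)^{-1}d\mu$. We have thus found $c>0$ such that, with $\psi(f)=c/(1+|f|^2)$,
\begin{equation}\label{key}
\int\bigl(R(\Lb)-R(\widehat L_\mu)\bigr)d\mu\ge2\int\psi\,d\mu
\end{equation}
for every finitely supported prior $\mu$ on $\cF$.

The rest is the separation argument of Stein \cite{St}. Let $F\subset\cF$ be a finite set containing 0. The vectors in $\bR^F$ that majorize the risk of some estimate on $F$ form a convex set, which is closed under increasing the coordinates. If it did not contain $R(\Lb)-\psi$, a separating hyperplane would give a probability measure $\mu$ on $F$ with
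$$
\int R(\widehat L_\mu)\,d\mu\ge\int\bigl(R(\Lb)-\psi\bigr)d\mu ,
$$
contrary to (\ref{key}). So the set of estimates whose risk on $F$ is at most $R(\Lb)-\psi$ is not empty.

This set is convex, and it is bounded in $L_2(\varphi(x)\,dx)$ because $0\in F$. It is closed by Fatou's lemma, and therefore weakly compact. As $F$ varies, these sets have the finite intersection property. Any element of their intersection is the required estimate for $\eps=1$. For general $\eps$ take $\eps\widetilde L(X/\eps)$. The last assertion follows from Lemma \ref{example}.
\end{proof}

\begin{remark}
Some restriction on $g$ is necessary. The proof of Theorem \ref{th1}(a) applies to any finite union of lines or of planes through the origin. It shows that an estimate whose risk on this union is nowhere larger than that of the flat-prior estimate coincides with it almost everywhere.

Consider model B with $d=3$. If $g$ is constant, $\Lb$ is also the flat-prior estimate on the line of constant signals. If $\sum_ig_i=0$, it is also the flat-prior estimate on the union of the planes $V_S\cap\{\sum_if_i=0\}$. Hence the Bayesian estimates of $\sum_if_i$ and of $\sum_i(i-\frac{n+1}2)f_i$ are both admissible. For $n\ge5$ their linear combination that estimates $\sum_iif_i$ is not.
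\end{remark}

\section{Conclusions}

For fixed $n$ and $\eps$ the results can be summarized as follows.
\begin{enumerate}[(a)]
\item {\bf One change-point.} The Bayesian estimates of $\theta\tau$, $\theta$ and $\tau$ in \cite[Section 4.2]{En} are admissible at every noise level. So is the estimate of any Lipschitz functional, also when the level after the change is unknown. In this sense the recommendation made there cannot be improved.

\item {\bf Three or more unknown levels.} The estimates of the change-points remain admissible. For $n\ge d+2$ the estimate of almost every linear functional is inadmissible. For the functionals of Theorem \ref{th3}, consider all estimates that are nowhere worse than $\Lb$. By Theorems \ref{th1}(b) and \ref{th3}, their largest $\pi$-average gain over $\{|f|\le r\}$ lies between $c\eps^4/r^2$ and $C\eps^4/r^2$ for all $r\ge\eps$.

\item {\bf Limitations.} The proof gives neither a formula for $\widetilde L$ nor a value of $c$, which may depend on $n$. We have not classified the functionals that violate Condition G or G$'$; the sum $\sum_if_i$ in model A with $d\ge3$ is one of them. The case of change-points ranging over a continuum is not treated.
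\end{enumerate}

\end{document}
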